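\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newcommand{\md}[1]{\llbracket #1\rrbracket}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\Inc}{\mathcal{I}}
\newcommand{\rev}{\circledast}
\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Cn}{Cn}
\DeclareMathOperator{\Thy}{Th}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{Credibility-Limited Revision for Epistemic Spaces over Logics with Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Credibility-Limited Revision over Logics with Disjunction}
\institute{}
\maketitle

\begin{abstract}
Sauerwald characterized extended credibility-limited revision by total preorders on possible worlds, for propositional logic over a finite signature.
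We determine all Tarskian logics with disjunction, verum and falsum in which this characterization holds, with preorders that have the required minima.
They are the logics with a certain elimination property.
Classical negation is sufficient for this property, and it is necessary in compact logics with conjunction.
Over finitely many worlds, the property says that the model sets of formulas are the unions of circuits of a matroid.
In exactly the logics with the elimination property, four of the seven postulates already characterize total preorders on worlds and vetoes, and each remaining postulate corresponds to one condition on the vetoes.
With one additional postulate, both characterizations hold in every Tarskian logic with disjunction, verum and falsum.
\end{abstract}

\section{Introduction}\label{sec:intro}
Revision in the sense of Alchourr\'on, G\"ardenfors and Makinson (AGM) \cite{AGM} amounts to selecting the most plausible models of the new information \cite{KM}.
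Credibility-limited revision by Hansson, Ferm\'e, Cantwell and Falappa \cite{HFCF} also allows the agent to refuse the information.
Booth, Ferm\'e, Konieczny and Pino P\'erez \cite{BFKP} studied this operation for epistemic states in the sense of Darwiche and Pearl \cite{DP}.
Sauerwald \cite{Sau} extended it to epistemic spaces \cite{SKP} in which beliefs and inputs may be inconsistent.
His main theorem states that seven postulates, (ECL1)--(ECL7), hold if and only if the operator minimizes along total preorders on credible worlds.
The theorem concerns propositional logic over a finite signature, and its proof uses formulas with exactly one, two or three models.

Related work varies either the logic or the postulates.
The sphere semantics of Hansson et al.\ \cite{HFCF} needs no finite signature, but it assumes a compact logic with the classical connectives.
Falakh, Rudolph and Sauerwald \cite{FRS}, following Delgrande, Peppas and Woltran \cite{DPW}, characterize AGM revision in Tarskian logics, using the postulates on conjunctions of inputs.
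Grimaldi, Martinez and Rodriguez \cite{GMR26} develop non-prioritized operators on the power set of an abstract set of worlds and apply them to Tarskian logics.
As for the postulates, Schwind \cite{Sch} relaxes the requirement that consequences of credible formulas are credible.
Booth and Varzinczak \cite{BV} give up consistency or success in finite propositional logic, by means of orders with dissonant worlds.

This paper asks in which logics Sauerwald's theorem is true, and how much of it survives with fewer postulates.
All our logics contain verum and falsum, and in infinite logics the preorders are required to have the relevant minima.
The main contributions are:
\begin{itemize}
\item {[Exact Scope]} A logic with disjunction admits Sauerwald's characterization, with unchanged postulates, if and only if it is \emph{eliminative} (Theorem~\ref{thm:main}).
Disjunction is needed to state (ECL7). We do not assume finiteness, compactness, conjunction or negation.

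\item {[Fewer Postulates]} In exactly the same logics, (ECL1), (ECL2), (ECL5) and (ECL7) characterize total preorders on worlds and \emph{vetoes}.
Each of the other three postulates corresponds separately to a condition on the position of the vetoes.

\item {[Eliminative Logics]} Every logic with disjunction and classical negation is eliminative. Among compact logics with conjunction there are no others.
Over finitely many worlds, the eliminative logics are those given by matroids (Proposition~\ref{prop:which}).

\item {[Other Logics]} One additional postulate restores both characterizations in all logics with disjunction (Theorem~\ref{thm:rep}).
Without disjunction, Sauerwald's semantics is characterized by replacing (ECL7) with two postulates (Proposition~\ref{prop:tarski}).
\end{itemize}

Sections~\ref{sec:bg} and~\ref{sec:es} provide the background.
Section~\ref{sec:obs} shows that Sauerwald's theorem fails in a very small fragment of propositional logic.
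Section~\ref{sec:main} presents the characterizations, and Section~\ref{sec:ex} contains examples and further properties.
Section~\ref{sec:concl} concludes.
The proof of Theorem~\ref{thm:rep} is given in full in the appendix.

Some of our tools are borrowed.
The additional postulate is a form of Arrow's choice axiom \cite{Arrow}, and the way it yields a preorder on a union-closed domain goes back to B.~Hansson \cite{BHansson}.
Vetoes play a role similar to that of the dissonant worlds in \cite{BV}, so we do not claim the idea of blocking elements as new.
Our ranking of vetoes resembles Zielonka's description of parity conditions by closure under unions \cite{Zielonka}.
Proposition~\ref{prop:tarski} adapts an argument of Richter \cite{Richter}.

\section{Background}\label{sec:bg}
A \emph{(Tarskian) logic} is a triple $\LL=(\Lang,\Omega,\models)$ of a set $\Lang$ of formulas, a non-empty set $\Omega$ of worlds and a relation ${\models}\subseteq\Omega\times\Lang$.
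We write $\md{\alpha}$ for the set of models of $\alpha$, and we let
\[ \F=\{\md{\alpha}\mid\alpha\in\Lang\}. \]
Throughout, $\Lang$ contains formulas $\top$ and $\bot$ with $\md{\top}=\Omega$ and $\md{\bot}=\emptyset$.
We write $\alpha\models\beta$ for $\md\alpha\subseteq\md\beta$, and $\alpha\equiv\beta$ for $\md\alpha=\md\beta$.
For $\Gamma\subseteq\Lang$, the set of common models is $\md{\Gamma}$, and $\Gamma$ is \emph{consistent} if $\md{\Gamma}\neq\emptyset$.
For $M\subseteq\Omega$, let $\Thy(M)=\{\alpha\mid M\subseteq\md\alpha\}$.
We put $\Cn(\Gamma)=\Thy(\md{\Gamma})$ and $\Gamma+\alpha=\Cn(\Gamma\cup\{\alpha\})$.
A \emph{belief set} is a set $\Gamma$ with $\Gamma=\Cn(\Gamma)$.

A logic \emph{has disjunction} if for all $\alpha,\beta$ there is a formula $\alpha\lor\beta$ with model set $\md\alpha\cup\md\beta$.
Having \emph{conjunction} and \emph{classical negation} is defined likewise, by intersection and complement.
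A logic is \emph{compact} if each inconsistent set of formulas has a finite inconsistent subset.

Sets of the form $\md{\Gamma}$ are called \emph{closed}.
The map $\Gamma\mapsto\md{\Gamma}$ is an inclusion-reversing bijection from belief sets to closed sets.
The least closed superset of $M$ is $\cl(M)=\md{\Thy(M)}$, and $\cl(\emptyset)=\emptyset$.
In a logic with disjunction,
\begin{equation}\label{eq:cl}
\cl(M\cup N)=\cl(M)\cup\cl(N).
\end{equation}
Indeed, a world that falsifies some $\alpha\in\Thy(M)$ and some $\beta\in\Thy(N)$ falsifies $\alpha\lor\beta\in\Thy(M\cup N)$, and the other inclusion holds by monotonicity.
It follows that $\md{\Gamma\cap\Delta}=\md{\Gamma}\cup\md{\Delta}$ for belief sets $\Gamma,\Delta$.

A \emph{total preorder} is a total and transitive relation $\preceq$. Its strict part is $\prec$.
For a subset $S$ of its domain, $\min(S,\preceq)=\{p\in S\mid p\preceq q\text{ for all }q\in S\}$.

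\section{Background on Belief Change for Epistemic Spaces}\label{sec:es}
An \emph{epistemic space} over $\LL$ is a pair $\EE=\langle\mathcal{E},\Bel\rangle$, where $\mathcal{E}$ is a non-empty set of states and $\Bel$ assigns a belief set, possibly an inconsistent one, to each state \cite{SKP,Sau}.
We abbreviate $\md{\Bel(\Psi)}$ by $\md\Psi$.
An \emph{operator} for $\EE$ is a function $\rev:\mathcal{E}\times\Lang\to\mathcal{E}$.
We write $\EE_{\LL}$ for the space whose states are all belief sets, with $\Bel$ the identity.

\medskip\noindent\textbf{Extended Credibility-Limited Revision.}
The postulates of \cite{Sau} are:
\begin{description}
\item[\normalfont(ECL1)] $\alpha\in\Bel(\Psi\rev\alpha)$ or $\Bel(\Psi\rev\alpha)=\Bel(\Psi)$
\item[\normalfont(ECL2)] If $\Bel(\Psi)+\alpha$ is consistent, then $\Bel(\Psi\rev\alpha)=\Bel(\Psi)+\alpha$
\item[\normalfont(ECL3)] $\Bel(\Psi\rev\alpha)$ is consistent whenever $\Bel(\Psi)$ and $\alpha$ are each consistent
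\item[\normalfont(ECL4)] For $\alpha\models\beta$, consistency of $\Bel(\Psi\rev\alpha)$ implies that of $\Bel(\Psi\rev\beta)$
\item[\normalfont(ECL5)] $\Bel(\Psi\rev\alpha)=\Bel(\Psi\rev\beta)$ whenever $\alpha\equiv\beta$
\item[\normalfont(ECL6)] For $\alpha\models\beta$, $\alpha\in\Bel(\Psi\rev\alpha)$ implies $\beta\in\Bel(\Psi\rev\beta)$
\item[\normalfont(ECL7)] $\Bel(\Psi\rev(\alpha\lor\beta))$ equals $\Bel(\Psi\rev\alpha)$, or $\Bel(\Psi\rev\beta)$, or their intersection
\end{description}
Postulate (ECL7) is known as \emph{trichotomy} or \emph{disjunctive factoring}.
We call (ECL1), (ECL2), (ECL5) and (ECL7) the \emph{core postulates}.

\begin{definition}[\cite{Sau}; adapted]\label{def:cla}
A \emph{faithful credibility-limited assignment} maps each state $\Psi$ to a triple $(\preceq_\Psi,C_\Psi,b_\Psi)$, where $\md\Psi\subseteq C_\Psi\subseteq\Omega$, the relation $\preceq_\Psi$ is a total preorder on $C_\Psi$, and $b_\Psi\in\{\top,\bot\}$, such that:
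\begin{description}
\item[\normalfont(CA1)] $b_\Psi=\bot$ implies $C_\Psi=\Omega$.
\item[\normalfont(CA2)] $\md\Psi\neq\emptyset$ implies $\min(C_\Psi,\preceq_\Psi)=\md\Psi$.
\item[\normalfont(CA3)] $\md\alpha\cap C_\Psi\neq\emptyset$ implies $\min(\md\alpha\cap C_\Psi,\preceq_\Psi)\neq\emptyset$.
\end{description}
It is \emph{compatible} with $\rev$ if, for all $\Psi$ and $\alpha$,
\[
\md{\Psi\rev\alpha}=\begin{cases}
\min(\md\alpha\cap C_\Psi,\preceq_\Psi)&\text{if }\md\alpha\cap C_\Psi\neq\emptyset,\\
\emptyset&\text{if }\md\alpha=\emptyset\text{ and }b_\Psi=\bot,\\
\md\Psi&\text{otherwise.}
\end{cases}
\]
\end{definition}
The only addition to \cite{Sau} is (CA3), a version of min-completeness \cite{FRS}.
It holds automatically when $\Omega$ is finite.

\begin{theorem}[Sauerwald \cite{Sau}]\label{thm:sau}
In propositional logic over a finite signature, an operator satisfies \textup{(ECL1)--(ECL7)} if and only if it is compatible with a faithful credibility-limited assignment.
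\end{theorem}

\noindent\textbf{Behaviour at a State.}
Every postulate in this paper speaks about one state at a time.
Given an operator with (ECL5) and a state $\Psi$, we write $K=\md\Psi$ and define the \emph{behaviour} $f$ at $\Psi$ by $f(\md\alpha)=\md{\Psi\rev\alpha}$.
Conversely, choosing for each closed set $K$ a map $f$ from $\F$ to the closed sets defines an operator for $\EE_{\LL}$ with (ECL5).
The other core postulates say that, for all $A,B\in\F$:
\begin{description}
\item[\normalfont(F1)] $f(A)\subseteq A$ or $f(A)=K$.
\item[\normalfont(F2)] If $K\cap A\neq\emptyset$, then $f(A)=K\cap A$.
\item[\normalfont(F7)] $f(A\cup B)\in\{f(A),\,f(B),\,f(A)\cup f(B)\}$.
\end{description}
Under (F1) and (F2), each $A\in\F$ has exactly one of three \emph{types}:
\begin{itemize}
\item $A$ is \emph{accepted} if $\emptyset\neq f(A)\subseteq A$, or equivalently, if $f(A)\cap A\neq\emptyset$;
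\item $A$ is \emph{rejected} if $f(A)\not\subseteq A$, in which case $f(A)=K\neq\emptyset$ and $K\cap A=\emptyset$;
\item $A$ is \emph{collapsing} if $f(A)=\emptyset$.
\end{itemize}
In these terms, (ECL3) says that for $K\neq\emptyset$ no non-empty set is collapsing.
Postulate (ECL4) says that subsets in $\F$ of collapsing sets are collapsing, and (ECL6) says the same for rejected sets.
In particular, all three hold under the following condition:
\begin{description}
\item[\normalfont($\dagger$)] Supersets in $\F$ of accepted sets are accepted, and $f(A)=K$ for every $A$ that is not accepted.
\end{description}
For example, the \emph{plain} behaviour returns $K\cap A$ if this set is non-empty, and $K$ otherwise.
It satisfies (F1), (F2), (F7) and ($\dagger$).

\section{Observations on Credibility-Limited Revision in Other Logics}\label{sec:obs}
The proof of Theorem~\ref{thm:sau} compares two worlds by revising with a formula that has just these two models.
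Most logics have no such formulas.
The following example shows that the statement itself can fail, even over four worlds and at a consistent state.

\begin{example}\label{ex:clause}
Let $\LL$ be the logic whose formulas are the clauses over the atoms $a,b$, including the empty and the tautological ones.
It has disjunction, and every set of worlds is closed.
We write worlds as strings, with a bar over false atoms.
Define an operator for $\EE_{\LL}$ as follows.
For $K=\{\bar a\bar b\}$, let
\[
f(\md{a})=\{a\bar b\},\qquad f(\md{b})=f(\md{a\lor b})=\{ab\},
\]
and let $f(A)=K$ for all other $A\in\F$.
All other states get the plain behaviour.
\end{example}

\begin{proposition}
The operator from Example~\ref{ex:clause} satisfies \textup{(ECL1)--(ECL7)}, but no faithful credibility-limited assignment is compatible with it.
\end{proposition}
\begin{proof}
It suffices to consider $K=\{\bar a\bar b\}$.
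Up to equivalence, the clauses false in $\bar a\bar b$ are $\bot$, $a$, $b$ and $a\lor b$.
This gives (F1), (F2) and ($\dagger$).
If one of two clauses is true in $\bar a\bar b$, then this clause and the disjunction both yield $K$.
Otherwise, one clause entails the other, or the two are equivalent to $a$ and $b$.
In each case (F7) holds.
A compatible assignment would make $ab$ a minimal credible model of $a\lor b$, and hence of $a$.
This contradicts $ab\notin f(\md a)$.\qed
\end{proof}

In this example, every clause $\delta$ with $a\lor\delta\equiv a\lor b$ is true in $ab$.
So trichotomy can always attribute the choice of $ab$ to $\delta$, and it imposes no constraint on the revision by $a$.
We will see that this is the only kind of obstacle.

\section{Credibility-Limited Revision in Logics with Disjunction}\label{sec:main}
In this section, $\LL$ is a logic with disjunction.
We first determine when trichotomy constrains the revision by a stronger formula.
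Then we introduce assignments for the core postulates and state the characterizations.

\subsection{Eliminative Logics}
\begin{definition}[Eliminative Logic]
A formula $\beta$ is \emph{eliminable} if for every $\alpha$ with $\beta\models\alpha$ and every $\omega\in\md\beta$ there is a formula $\delta$ with
\[ \alpha\equiv\beta\lor\delta\quad\text{and}\quad\omega\notin\md\delta. \]
The logic $\LL$ is \emph{eliminative} if all its formulas are eliminable.
\end{definition}
Note that $\delta$ may depend on $\omega$.
We relate this notion to the following postulate of \emph{restriction}:
\begin{description}
\item[\normalfont(Res)] If $\beta\models\alpha$ and $\Bel(\Psi\rev\alpha)+\beta$ is consistent, then $\Bel(\Psi\rev\beta)=\Bel(\Psi\rev\alpha)+\beta$.
\end{description}
For behaviours, it says that $B\subseteq A$ and $f(A)\cap B\neq\emptyset$ imply $f(B)=f(A)\cap B$.

\begin{proposition}\label{prop:suff}
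The core postulates imply every instance of \textup{(Res)} in which $\beta$ is eliminable.
\end{proposition}
\begin{proof}
Let $B=\md\beta\subseteq A=\md\alpha$ and $f(A)\cap B\neq\emptyset$.
If $K\cap A\neq\emptyset$, then two applications of (F2) give $f(A)\cap B=K\cap B=f(B)$.

Suppose $K\cap A=\emptyset$, and let $\omega\in f(A)\cap B$.
Choose $D\in\F$ with $A=B\cup D$ and $\omega\notin D$.
As $\omega\notin K$, (F1) gives $\omega\notin f(D)$.
By (F7), the set $f(A)$ is therefore $f(B)$ or $f(B)\cup f(D)$.
In both cases $\omega\in f(B)\subseteq f(A)$.
Hence $f(B)\neq K$, and (F1) gives $f(B)\subseteq B$.
Since $\omega$ was arbitrary, $f(B)=f(A)\cap B$.\qed
\end{proof}

For the converse we need a supply of operators in an arbitrary logic with disjunction.
Let $K$ be closed.
A \emph{cascade} for $K$ is a sequence of maps $h_0,\dots,h_n$ with $h_0(X)=K\cap X$, where $h_i$ is defined on
\[ \F_i=\{X\in\F\mid h_0(X)=\dots=h_{i-1}(X)=\emptyset\}, \]
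has closed values, and satisfies $h_i(X)\subseteq X$ and $h_i(X\cup Y)=h_i(X)\cup h_i(Y)$.
Here $\F_0=\F$, and by induction each $\F_i$ is closed under binary unions.
The \emph{index} $i(X)$ is the least $i$ with $h_i(X)\neq\emptyset$, and it is $\infty$ if there is none.
The behaviour of the cascade with \emph{default} $N\in\{K,\emptyset\}$ is given by $f(X)=h_{i(X)}(X)$ if $i(X)$ is finite, and by $f(X)=N$ otherwise.

\begin{lemma}\label{lem:cascade}
The behaviour of a cascade satisfies \textup{(F1)}, \textup{(F2)} and \textup{(F7)}.
With default $K$, it also satisfies \textup{($\dagger$)}.
\end{lemma}
\begin{proof}
(F1) and (F2) hold by definition.
Since the maps preserve unions, $i(X\cup Y)$ is the minimum of $i(X)$ and $i(Y)$.
If $i(X)<i(Y)$, then $f(X\cup Y)=f(X)$.
If $i(X)=i(Y)$, then $f(X\cup Y)=f(X)\cup f(Y)$.
This shows (F7).
The accepted sets are those of finite index, and $X\subseteq Y$ implies $i(Y)\le i(X)$.
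This gives ($\dagger$) for the default $K$.\qed
\end{proof}

\begin{proposition}\label{prop:nec}
If $\LL$ is not eliminative, then some operator for $\EE_{\LL}$ satisfies \textup{(ECL1)--(ECL7)} and violates \textup{(Res)}.
\end{proposition}
\begin{proof}
There are $A,B\in\F$ and $\omega\in B\subseteq A$ such that every $D\in\F$ with $B\cup D=A$ contains $\omega$.
For each closed set $K$, let
\[
h_0(X)=K\cap X,\quad h_1(X)=\cl(X\setminus A),\quad
h_2(X)=\bigcap\{D\in\F\mid X\setminus B\subseteq D\subseteq A\}.
\]
We check that this is a cascade.
All values are closed.
We have $h_1(X)\subseteq X$ because $X$ is closed, and $h_1$ preserves unions by \eqref{eq:cl}.
Each $X\in\F_2$ is a subset of $A$.
So $X$ is one of the sets $D$ in the definition of $h_2(X)$, and $h_2(X)\subseteq X$.
The map $h_2$ is monotone, so $h_2(X)\cup h_2(Y)\subseteq h_2(X\cup Y)$.
If a world is excluded from $h_2(X)$ by a set $D$ and from $h_2(Y)$ by a set $D'$, then $D\cup D'$ excludes it from $h_2(X\cup Y)$.
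Thus $h_2$ preserves unions.

By Lemma~\ref{lem:cascade}, these cascades with default $K$ define an operator with (ECL1)--(ECL7).
Now let $K$ be any closed set disjoint from $A$, for instance $K=\emptyset$.
Then $A,B\in\F_2$.
Every $D\in\F$ with $A\setminus B\subseteq D\subseteq A$ satisfies $B\cup D=A$, so $\omega\in h_2(A)=f(A)$.
Taking $D=\emptyset$ shows $h_2(B)=\emptyset$, so $f(B)=K$.
Hence $\omega$ lies in $f(A)\cap B$ but not in $f(B)$.\qed
\end{proof}

\subsection{Defining Veto Assignments}
Without (ECL3), (ECL4) and (ECL6), an input may be rejected, or lead to inconsistency, although a stronger input is accepted.
To capture this, we rank reasons against inputs together with the credible worlds.

\begin{definition}[Veto]
A \emph{veto} is a non-empty set $V\subseteq\F$ such that, for all $A,B\in\F$, we have $A\cup B\in V$ if and only if $A\in V$ or $B\in V$.
\end{definition}
Vetoes are closed under supersets in $\F$.
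The set $\F$ is a veto, and so is $V_M=\{A\in\F\mid A\cap M\neq\emptyset\}$ for each non-empty $M\subseteq\Omega$.
If $\Omega$ is finite, there are no others: for $V\neq\F$, take for $M$ the complement of the largest member of $\F\setminus V$.

\begin{definition}[Veto Assignment]\label{def:veto}
A \emph{faithful veto assignment} maps each state $\Psi$ to a tuple $(\preceq,C,\Rej,\Inc)$, whose index $\Psi$ we omit.
Here $\md\Psi\subseteq C\subseteq\Omega$, the sets $\Rej$ and $\Inc$ are disjoint sets of vetoes, and $\preceq$ is a total preorder on the disjoint union $P$ of $C$, $\Rej$ and $\Inc$.
The elements of $P$ are called \emph{points}.
For $A\in\F$, let
\[
P(A)=(A\cap C)\cup\{V\in\Rej\cup\Inc\mid A\in V\},\qquad m(A)=\min(P(A),\preceq).
\]
We require:
\begin{description}
\item[\normalfont(VA1)] Each $m(A)$ is non-empty, and each point lies in some $m(A)$.
\item[\normalfont(VA2)] Equivalent points belong to the same one of the sets $C$, $\Rej$, $\Inc$.
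\item[\normalfont(VA3)] If $\md\Psi\neq\emptyset$, then $\min(P,\preceq)=\md\Psi$. If $\md\Psi=\emptyset$, then $\Rej=\emptyset$.
\end{description}
The assignment is \emph{compatible} with $\rev$ if, for all $\Psi$ and $\alpha$,
\[
\md{\Psi\rev\alpha}=\begin{cases}
m(\md\alpha)&\text{if }m(\md\alpha)\subseteq C,\\
\md\Psi&\text{if }m(\md\alpha)\subseteq\Rej,\\
\emptyset&\text{if }m(\md\alpha)\subseteq\Inc.
\end{cases}
\]
\end{definition}
So the least points that apply to an input decide the outcome.
Worlds lead to acceptance, vetoes from $\Rej$ to rejection, and vetoes from $\Inc$ to inconsistency.
We consider three further conditions, each meant for all states:
\begin{description}
\item[\normalfont(V3)] If $\md\Psi\neq\emptyset$ and $\emptyset\neq A\in\F$, then some point of $P(A)$ is strictly below all elements of $\Inc$.
\item[\normalfont(V4)] No element of $\Inc$ is strictly below a point outside $\Inc$.
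\item[\normalfont(V6)] No element of $\Rej$ is strictly below a point outside $\Rej$.
\end{description}

\subsection{Semantic Characterization}
With (Res) as an explicit postulate, no assumption beyond disjunction is needed.

\begin{theorem}\label{thm:rep}
Let $\rev$ be an operator for an epistemic space over a logic with disjunction.
\begin{enumerate}
\item[\textup{(a)}] The operator satisfies the core postulates and \textup{(Res)} if and only if it is compatible with a faithful veto assignment.
\item[\textup{(b)}] Given any such assignment and $i\in\{3,4,6\}$, the operator satisfies \textup{(ECL$i$)} if and only if the assignment satisfies \textup{(V$i$)}.
\item[\textup{(c)}] The operator satisfies \textup{(ECL1)--(ECL7)} and \textup{(Res)} if and only if it is compatible with a faithful credibility-limited assignment.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof (idea).}
We rank inputs first and points afterwards.
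A union of two sets always has the type of one of them, and this alone yields a total preorder on $\F$ with constant type on each level.
Using (Res), we refine the accepted levels.
Each accepted input passes its rank to the worlds it selects, and each other level gives one veto.
Credibility-limited assignments arise when all vetoes are of one kind and lie above all worlds.
The full proof is in Appendix~\ref{app}.
\medskip

We arrive at the main result.

\begin{theorem}\label{thm:main}
For a logic $\LL$ with disjunction, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\LL$ is eliminative.
\item[\textup{(ii)}] For every epistemic space over $\LL$, an operator satisfies \textup{(ECL1)--(ECL7)} if and only if it is compatible with a faithful credibility-limited assignment.
\item[\textup{(iii)}] For every epistemic space over $\LL$, an operator satisfies the four core postulates if and only if it is compatible with a faithful veto assignment.
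\end{enumerate}
\end{theorem}
\begin{proof}
If (i) holds, then the core postulates imply (Res) by Proposition~\ref{prop:suff}.
So (ii) and (iii) follow from Theorem~\ref{thm:rep}.
If (i) fails, then Proposition~\ref{prop:nec} gives an operator that satisfies (ECL1)--(ECL7) and violates (Res).
By Theorem~\ref{thm:rep}, it is compatible with neither kind of assignment.
So (ii) and (iii) both fail.\qed
\end{proof}

Together with Theorem~\ref{thm:rep}(b), this characterizes, in every eliminative logic, the core postulates extended by any of the eight subsets of (ECL3), (ECL4), (ECL6).
Theorem~\ref{thm:sau} is the case of all three postulates in finite propositional logic.

\section{Examples and Properties}\label{sec:ex}
We begin with an operator that is covered by Theorem~\ref{thm:main} but not by Theorem~\ref{thm:sau}, although its logic is finite and classical.

\begin{example}
Consider full propositional logic over $a,b$ and the space $\EE_{\LL}$.
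For $K=\{ab\}$, take the order
\[
ab\ \prec\ V_{\{\bar a\bar b\}}\ \prec\ V_{\{a\bar b\}}\ \prec\ \bar ab\ \prec\ \F
\]
with $\Rej=\{V_{\{\bar a\bar b\}}\}$ and $\Inc=\{V_{\{a\bar b\}},\F\}$.
Use the plain behaviour at all other states.
The input $\neg a\land b$ is accepted.
Its consequence $\neg a$ is rejected, and its consequence $\neg a\leftrightarrow b$ leads to inconsistency.
The operator satisfies the core postulates and violates each of (ECL3), (ECL4) and (ECL6).
\end{example}

Next, we describe the eliminative logics.
A \emph{matroid} on a finite set is given by a family of non-empty, pairwise incomparable subsets, its \emph{circuits}, such that for distinct circuits $Z,Z'$ and $\omega\in Z\cap Z'$ the set $(Z\cup Z')\setminus\{\omega\}$ contains a circuit.
By \emph{strong circuit elimination}, this circuit can be chosen to contain any prescribed element of $Z'\setminus Z$ \cite[Sect.~1.4]{Oxley}.

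\begin{proposition}\label{prop:which}
Let $\LL$ be a logic with disjunction.
\begin{enumerate}
\item[\textup{(a)}] If $\LL$ has classical negation, then it is eliminative.
\item[\textup{(b)}] If $\LL$ has conjunction, then it is eliminative if and only if $\Omega\setminus B$ is closed for every $B\in\F$.
\item[\textup{(c)}] If $\LL$ has conjunction and is compact, then it is eliminative if and only if it has classical negation.
\item[\textup{(d)}] If $\Omega$ is finite, then $\LL$ is eliminative if and only if $\F$ is the family of all unions of circuits of some matroid on $\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $\delta=\neg(\neg\alpha\lor\beta)$.

(b) Suppose $\LL$ is eliminative.
Using $\alpha=\top$, we obtain for each $\omega\in B$ a member of $\F$ that includes $\Omega\setminus B$ and omits $\omega$.
So $\Omega\setminus B$ is closed.
Conversely, let $\omega\in B\subseteq A$ with $A,B\in\F$, and let $\Omega\setminus B$ be closed.
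Then some $D\in\F$ includes $\Omega\setminus B$ and omits $\omega$, and $A=B\cup(A\cap D)$.

(c) Let $\LL$ be eliminative and $\beta\in\Lang$.
By (b), $\Omega\setminus\md\beta=\md{\Gamma}$ for some $\Gamma$.
By compactness, a finite subset of $\Gamma$ is inconsistent with $\beta$.
Its conjunction is a classical negation of $\beta$.
The converse is (a).

(d) Let $\LL$ be eliminative, and call the minimal non-empty members of $\F$ circuits.
Let $Z\neq Z'$ be circuits and $\omega\in Z\cap Z'$.
There is $D\in\F$ with $Z\cup D=Z\cup Z'$ and $\omega\notin D$.
As $D\supseteq Z'\setminus Z\neq\emptyset$, the set $D$ contains a circuit.
So we have a matroid, and all unions of its circuits are in $\F$.
Now let $\nu\in A\in\F$, and let $X\in\F$ be minimal with $\nu\in X\subseteq A$.
If $X$ is not a circuit, there is $B\in\F$ with $\emptyset\neq B\subsetneq X$, and $\nu\notin B$ by minimality.
Pick $\omega\in B$ and $D\in\F$ with $X=B\cup D$ and $\omega\notin D$.
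Then $\nu\in D\subsetneq X$, a contradiction.
Hence $A$ is a union of circuits.

Conversely, let $B\subseteq A$ be unions of circuits of a matroid, and let $\omega\in B$.
Fix a circuit $Z$ with $\omega\in Z\subseteq B$.
Each $\nu\in A\setminus B$ lies in a circuit $Z_\nu\subseteq A$.
If $\omega\in Z_\nu$, strong circuit elimination lets us replace $Z_\nu$ by a circuit in $(Z\cup Z_\nu)\setminus\{\omega\}$ that contains $\nu$.
The union $D$ of the sets $Z_\nu$ then satisfies $A=B\cup D$ and $\omega\notin D$.\qed
\end{proof}

\begin{example}
By part (a), the characterizations in Theorem~\ref{thm:main} hold in propositional logic over any signature, in classical modal and temporal logics, and in first- and second-order logic (taking one world for each complete theory of a structure).
They also hold in the following logics, which in general have neither conjunction nor negation.
\begin{itemize}
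\item Worlds are the words over a finite alphabet, and formulas are context-free grammars.
For $\delta$, take a grammar for $\md\alpha\setminus\{\omega\}$.
\item Worlds are the vectors in $\{0,1\}^n$, and formulas are disjunctions of linear equations modulo $2$.
The complements of the sets in $\F$ are the affine subspaces, including $\emptyset$.
Let $N\subseteq N'$ be such subspaces and $\omega\notin N'$.
The affine hull $H$ of $N\cup\{\omega\}$ has dimension one more than $N$ and is not contained in $N'$, so $H\cap N'=N$.
Taking complements gives the elimination property.
\end{itemize}
By part (b), the characterizations fail in the following logics.
\begin{itemize}
\item Intuitionistic propositional logic over finite pointed Kripke models.
Membership in a closed set persists along the accessibility relation, whereas failure of an atom does not.
\item Propositional logic over an infinite signature, with arbitrary \emph{sets} of formulas as inputs.
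Each singleton is in $\F$, but its complement is not closed, since a formula with a countermodel has infinitely many.
\end{itemize}
\end{example}

Our construction also settles the corresponding question for AGM revision.
The \emph{basic AGM postulates} are (ECL2), (ECL5), success, that is $\alpha\in\Bel(\Psi\rev\alpha)$, and consistency of $\Bel(\Psi\rev\alpha)$ for consistent $\alpha$.
In a logic with conjunction, the two supplementary AGM postulates together say that $f(A)\cap B\neq\emptyset$ implies $f(A\cap B)=f(A)\cap B$.
Given the basic postulates, this is equivalent to (Res).
In classical logic it is also equivalent to trichotomy \cite{Gar}; see \cite[Sect.~11.3]{FRS} for a comparison in Tarskian logics.
Call $\beta$ \emph{incomplete} if some formula is true in one model of $\beta$ and false in another.

\begin{proposition}\label{prop:agm}
Let $\LL$ be a logic with disjunction.
The basic AGM postulates and \textup{(ECL7)} imply \textup{(Res)} in all epistemic spaces over $\LL$ if and only if every incomplete formula is eliminable.
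\end{proposition}
\begin{proof}
$\Leftarrow$ The basic AGM postulates and (ECL7) imply the core postulates.
So Proposition~\ref{prop:suff} covers the instances with incomplete $\beta$.
For any other $\beta$, every closed set that meets $B=\md\beta$ includes $B$.
Thus $f(A)\cap B\neq\emptyset$ gives $f(A)\cap B=B$, and success and consistency give $f(B)=B$.

$\Rightarrow$ Let $\beta$ be incomplete and not eliminable.
Take $\omega\in B=\md\beta\subseteq A$ and $h_0,h_1,h_2$ as in the proof of Proposition~\ref{prop:nec}.
By incompleteness, there is $\nu\in B$ with $\cl(\{\nu\})\neq B$.
Let $g(X)=\cl(X\cap\{\nu\})$ and $e(X)=X$.
Consider the cascades $(h_0,h_1,h_2,e)$ and $(h_0,h_1,h_2,g,e)$ with default $\emptyset$.
In both, only $\emptyset$ has infinite index.
By Lemma~\ref{lem:cascade}, both define operators for $\EE_{\LL}$ that satisfy the basic AGM postulates and (ECL7).
For $K=\emptyset$, both have $f(A)=h_2(A)$, which meets $B$.
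But $f(B)=B$ for the first and $f(B)=\cl(\{\nu\})$ for the second.
So at least one of them violates (Res).\qed
\end{proof}

Finally, consider logics that need not have disjunction.
We replace (ECL7) by the following postulates, the second of which is a relative of the acyclicity postulate in \cite{DPW,FRS}:
\begin{description}
\item[\normalfont(Cred)] If $\Bel(\Psi\rev\alpha)+\beta$ is consistent, then so is $\Bel(\Psi\rev\beta)+\beta$.
\item[\normalfont(Loop)] If $n\ge1$ and $\Bel(\Psi\rev\alpha_{i+1})+\alpha_i$ is consistent for all $0\le i<n$, then $\Bel(\Psi\rev\alpha_n)\subseteq\Bel(\Psi\rev\alpha_0)+\alpha_n$.
\end{description}

\begin{proposition}\label{prop:tarski}
In any logic with $\top$ and $\bot$, an operator satisfies \textup{(ECL1)--(ECL6)}, \textup{(Cred)} and \textup{(Loop)} if and only if it is compatible with a faithful credibility-limited assignment.
\end{proposition}
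\begin{proof}
We fix a state and omit its index.

$\Leftarrow$ Compatibility gives (ECL1) and (ECL5). With (CA2) it gives (ECL2), and with (CA3) it gives (ECL3).
The accepted sets are those that meet $C$.
Let $A\subseteq B$, where $B$ is not accepted.
If $b=\top$, then $f(A)=f(B)=K$. If $b=\bot$, then $A=B=\emptyset$ by (CA1).
So $A$ and $B$ have the same type, which yields (ECL4) and (ECL6).
(Cred) holds because $f(A)\subseteq C$ for all $A$.
For (Loop), let $\omega_{i+1}\in f(A_{i+1})\cap A_i$ for $i<n$, and let $\omega_0\in f(A_0)\cap A_n$.
Then all $A_i$ meet $C$, and $\omega_0\preceq\omega_1\preceq\dots\preceq\omega_n$.
Hence $\omega_0\in f(A_n)$.

$\Rightarrow$ Let $C=\bigcup_{A\in\F}f(A)$.
By (F2), $K\subseteq C$.
By (Cred), a set is accepted if and only if it meets $C$.
Write $\omega\to\omega'$ if $\omega\in f(A)$ and $\omega'\in A\cap C$ for some $A$.
Every preorder extends to a total preorder that preserves its strict comparisons; this is Szpilrajn's theorem \cite{Szp}, applied to the quotient order.
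Let $\preceq$ be such an extension of the reflexive and transitive closure of $\to$ on $C$.

Let $A$ be accepted. Then $f(A)\subseteq\min(A\cap C,\preceq)$ by construction.
Conversely, let $\omega_0$ be minimal in $A\cap C$, and let $\omega\in f(A)$.
Since $\omega\to\omega_0$ and $\omega_0\preceq\omega$, either $\omega_0=\omega$ or there is a chain $\omega_0\to\dots\to\omega_n=\omega$, witnessed by sets $A_0,\dots,A_{n-1}$.
In the second case, (Loop) with $A_n=A$ gives $\omega_0\in f(A_0)\cap A\subseteq f(A)$.
So $f(A)=\min(A\cap C,\preceq)$.
This yields (CA3) and, for $A=\Omega$, also (CA2).

If $f(\emptyset)=K$, then (ECL3) gives $f(A)=K$ for all $A$ that are not accepted, and we put $b=\top$.
Otherwise $f(\emptyset)=\emptyset\neq K$.
Then no set is rejected, by (ECL6), and so every non-empty set is accepted, by (ECL3).
We add the worlds of $\Omega\setminus C$ as one new top level and put $b=\bot$.
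In both cases the assignment is compatible.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}
Among the logics with disjunction, verum and falsum, extended credibility-limited revision has Sauerwald's semantics precisely in the eliminative ones.
In these logics, the four core postulates already produce a total preorder on worlds and vetoes, and the other three postulates only restrict where the vetoes lie.
In the remaining logics with disjunction, the missing principle is exactly (Res).

Two variants mentioned in \cite{Sau} are covered as well.
Deleting the consistency postulate of Booth et al.\ \cite{BFKP} leaves the core postulates and (ECL6), which in an eliminative logic corresponds to (V6).
Adding (ECL3) but not (ECL4), in the spirit of Grimaldi et al.\ \cite{GMR24}, corresponds to (V3) and (V6).
Our results keep (ECL2), so they do not subsume the interval order and biorder classes of Booth and Varzinczak \cite{BV}.
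We leave open in which logics those characterizations hold.

\appendix
\section{Full Proof of Theorem~\ref{thm:rep}}\label{app}
We fix a state $\Psi$ with $K=\md\Psi$.
The letters $A,B,D,U,W,X,Y,Z$ range over $\F$.
In the following three lemmas, the behaviour $f$ satisfies (F1), (F2), (F7) and (Res), and $t(A)$ denotes the type of $A$.

\begin{lemma}\label{lem:type}
We have $t(A\cup B)\in\{t(A),t(B)\}$.
\end{lemma}
\begin{proof}
If $A\cup B$ is collapsing, then (F7) gives $f(A)=\emptyset$ or $f(B)=\emptyset$.
Otherwise, pick $\omega\in f(A\cup B)$.
By (F7) and symmetry, we may assume $\omega\in f(A)$.
If $A\cup B$ is rejected, then $\omega\notin A$, so $A$ is rejected.
If $A\cup B$ is accepted and $\omega\notin K$, then $f(A)\neq K$, so $A$ is accepted by (F1).
If $A\cup B$ is accepted and $\omega\in K$, then one of $A,B$ contains $\omega$ and is accepted by (F2).\qed
\end{proof}

Define a relation on $\F$ by
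\[
A\sqsubseteq B\quad\text{if and only if}\quad t(A\cup W)=t(A\cup B\cup W)\text{ for all }W\in\F.
\]
We write $A\approx B$ if $A\sqsubseteq B$ and $B\sqsubseteq A$.

\begin{lemma}\label{lem:coarse}
The relation $\sqsubseteq$ is a total preorder, and $A\approx B$ implies $t(A)=t(B)$.
For each $A$, the set $V^A=\{B\mid B\sqsubseteq A\}$ is a veto.
\end{lemma}
\begin{proof}
\emph{Transitivity.} Let $A\sqsubseteq B\sqsubseteq D$. For each $W$,
\[
t(A\cup W)=t(A\cup B\cup W)=t(A\cup B\cup D\cup W)=t(A\cup D\cup W).
\]
The first and last equations use $A\sqsubseteq B$, and the middle one uses $B\sqsubseteq D$.

\emph{Totality.} Suppose $A\not\sqsubseteq B$ and $B\not\sqsubseteq A$.
Then there are $X\supseteq A$ and $Y\supseteq B$ with $t(X)\neq t(X\cup B)$ and $t(Y)\neq t(Y\cup A)$.
By Lemma~\ref{lem:type}, $t(X\cup B)=t(B)$ and $t(Y\cup A)=t(A)$.
We apply Lemma~\ref{lem:type} to three decompositions of $U=X\cup Y$.
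By symmetry, we may assume $t(U)=t(X)$, so $t(U)\neq t(B)$.
From $U=(X\cup B)\cup Y$ we get $t(U)=t(Y)$, so $t(U)\neq t(A)$.
But $U=(X\cup B)\cup(Y\cup A)$ gives $t(U)\in\{t(B),t(A)\}$, a contradiction.

\emph{Types.} If $A\approx B$, then $W=\emptyset$ gives $t(A)=t(A\cup B)=t(B)$.

\emph{Vetoes.} The set $V^A$ contains $A$.
By definition, $B\cup D\sqsubseteq B$ always holds, so $B\in V^A$ implies $B\cup D\in V^A$.
Conversely, let $B\cup D\in V^A$.
By totality, we may assume $B\sqsubseteq D$.
The definition then gives $B\sqsubseteq B\cup D$, and hence $B\in V^A$.\qed
\end{proof}

By Lemma~\ref{lem:type}, the union of two accepted sets is accepted.
For accepted $A$ and $B$, write $A\trianglelefteq B$ if $f(A\cup B)\cap A\neq\emptyset$.
We refine $\sqsubseteq$ as follows: $A\le B$ holds if $A\sqsubseteq B$ and, in case $A\approx B$ and both sets are accepted, also $A\trianglelefteq B$.

\begin{lemma}\label{lem:fine}
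The relation $\le$ is a total preorder on $\F$.
If $A$ is accepted and $\omega\in f(A)\cap B$, then $B\le A$.
If in addition $A\le B$, then $B$ is accepted and $\omega\in f(B)$.
\end{lemma}
\begin{proof}
Each $\approx$-class has a single type.
For the first claim, it therefore suffices to show that $\trianglelefteq$ is a total preorder on the accepted sets.
It is total because $\emptyset\neq f(A\cup B)\subseteq A\cup B$.
Let $A\trianglelefteq B\trianglelefteq D$ and $U=A\cup B\cup D$.
Whenever $X\trianglelefteq Y$ are subsets of $U$ and $f(U)$ meets $Y$, (Res) gives $f(X\cup Y)\subseteq f(U)$, so $f(U)$ meets $X$.
As $U$ is accepted, $f(U)$ meets one of $A,B,D$, and hence it meets $A$.
By (Res), $f(A\cup D)=f(U)\cap(A\cup D)$, and this set meets $A$.
Thus $A\trianglelefteq D$.

Now let $A$ be accepted and $\omega\in f(A)\cap B$.
We first show $B\sqsubseteq A$.
Given $W$, put $Z=B\cup W$. We need $t(Z)=t(A\cup Z)$.
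If $A\cup Z$ is not accepted, this follows from Lemma~\ref{lem:type}.
If $A\cup Z$ is accepted, then $f(A\cup Z)$ meets $A$ or $Z$.
If it meets $A$, then (Res) gives $\omega\in f(A)\subseteq f(A\cup Z)$.
So it meets $Z$ in either case, and $Z$ is accepted by (Res).

If $A\not\approx B$, then $B\le A$ and $A\not\le B$, and we are done.
Let $A\approx B$, so that $B$ is accepted.
If $A\trianglelefteq B$ fails, then again $B\le A$ and $A\not\le B$.
If $A\trianglelefteq B$, then (Res) gives $\omega\in f(A)\subseteq f(A\cup B)$.
Hence $B\trianglelefteq A$, and a second use of (Res) gives $\omega\in f(A\cup B)\cap B=f(B)$.\qed
\end{proof}

\noindent\textbf{Part (a), the ``$\Rightarrow$''-direction.}
Define
\begin{gather*}
C=\bigcup\{f(A)\mid A\text{ is accepted}\},\\
\Rej=\{V^A\mid A\text{ is rejected}\},\qquad
\Inc=\{V^A\mid A\text{ is collapsing}\}.
\end{gather*}
We have $V^A=V^B$ if and only if $A\approx B$.
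So $\Rej$ and $\Inc$ are disjoint by Lemma~\ref{lem:coarse}.
We say that $A$ \emph{yields} the point $p$ if either $A$ is accepted and $p\in f(A)$, or $A$ is not accepted and $p=V^A$.
Every point is yielded by some set.
Every $A$ yields some point, and all points it yields lie in $P(A)$.
Moreover:
\begin{description}
\item[\normalfont($*$)] If $A$ yields $p$ and $p\in P(B)$, then $B\le A$. If in addition $A\le B$, then $B$ yields $p$.
\end{description}
For a world $p$, this is Lemma~\ref{lem:fine}.
For $p=V^A$, we have $B\sqsubseteq A$, which gives $B\le A$ because $A$ is not accepted.
If also $A\le B$, then $A\approx B$, so $B$ is not accepted and $V^B=V^A$.

By ($*$), any two sets that yield the same point are equivalent under $\le$.
Hence we obtain a well-defined total preorder on $P$ by
\[
p\preceq q\quad\text{if and only if}\quad A\le B,\text{ where $A$ yields $p$ and $B$ yields $q$}.
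\]
By the first half of ($*$), the points yielded by $B$ are minimal in $P(B)$.
By the second half, no other point of $P(B)$ is minimal.
So $m(B)$ is exactly the set of points yielded by $B$.
This gives (VA1) and compatibility.
Equivalent points are yielded by sets of the same type, which gives (VA2).
If $K\neq\emptyset$, then $\Omega$ is accepted and $f(\Omega)=K$ by (F2).
So $K\subseteq C$, and $P(\Omega)=P$ gives $\min(P,\preceq)=K$.
If $K=\emptyset$, no set is rejected.
This shows (VA3).

\medskip\noindent\textbf{Part (a), the ``$\Leftarrow$''-direction.}
Compatibility gives (ECL5) and (F1) directly.
If $K\cap A\neq\emptyset$, then $m(A)=K\cap A\subseteq C$ by (VA3), which gives (F2).
If $m(A)\subseteq\Rej$, it follows that $K\cap A=\emptyset$, and $K\neq\emptyset$ by (VA3).
Thus $A$ is accepted, rejected or collapsing according to whether $m(A)$ is contained in $C$, $\Rej$ or $\Inc$.

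By the definition of a veto, $P(A\cup B)=P(A)\cup P(B)$.
If the points of $m(A)$ are strictly below those of $m(B)$, then $m(A\cup B)=m(A)$, and so $f(A\cup B)=f(A)$.
The opposite case is symmetric.
If the points are equivalent, then $m(A\cup B)=m(A)\cup m(B)$, and (VA2) gives $f(A\cup B)=f(A)\cup f(B)$.
This shows (F7).

For (Res), let $B\subseteq A$ and $f(A)\cap B\neq\emptyset$.
Then $A$ is accepted, and $m(A)\cap P(B)=f(A)\cap B\neq\emptyset$.
Since $P(B)\subseteq P(A)$, this intersection equals $m(B)$.
It is a subset of $C$, so $f(B)=f(A)\cap B$.

\medskip\noindent\textbf{Part (b).}
Let $Q=\Inc$ for $i=4$, and $Q=\Rej$ for $i=6$.
By the description of the types just given, (ECL$i$) says that $A\subseteq B$ and $m(B)\subseteq Q$ imply $m(A)\subseteq Q$.
If this fails for $A$ and $B$, take $q\in m(B)$ and $p\in m(A)$.
Then $q\preceq p$, $q\in Q$ and $p\notin Q$.
So $q\prec p$ by (VA2), and (V$i$) fails.
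Conversely, let $q\prec p$ with $q\in Q$ and $p\notin Q$.
By (VA1), $q\in m(D)$ and $p\in m(A)$ for some $D$ and $A$.
Then $m(A\cup D)=m(D)\subseteq Q$ and $m(A)\not\subseteq Q$, so (ECL$i$) fails.

For $i=3$, both conditions are void if $K=\emptyset$, so let $K\neq\emptyset$.
Condition (V3) implies $m(A)\cap\Inc=\emptyset$ for all $A\neq\emptyset$, which is (ECL3).
Conversely, assume (ECL3), and let $A\neq\emptyset$ and $p\in m(A)$. Then $p\notin\Inc$.
By (VA1), each $V\in\Inc$ lies in $m(D)$ for some collapsing $D$, and $D=\emptyset$ by (ECL3).
Hence $V\in P(\emptyset)\subseteq P(A)$, and $p\prec V$ by (VA2).
This is (V3).

\medskip\noindent\textbf{Part (c), the ``$\Rightarrow$''-direction.}
By (a) and (b), there is a compatible faithful veto assignment with (V3), (V4) and (V6).
By (V4), (V6) and (VA2), every world of $C$ is strictly below every veto, and at least one of $\Rej,\Inc$ is empty.
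We restrict $\preceq$ to $C$.
Then (CA2) and (CA3) hold, and $f(A)=\min(A\cap C,\preceq)$ whenever $A$ meets $C$.

If $\Inc=\emptyset$ or $K=\emptyset$, then $f(A)=K$ for all other $A$, and we put $b=\top$.
Otherwise $\Rej=\emptyset$, so $f(\emptyset)=\emptyset$, and by (V3) every non-empty $A$ meets $C$.
We add the worlds of $\Omega\setminus C$ as one new top level, which changes the minimum of no member of $\F$, and put $b=\bot$.
In both cases we obtain a compatible faithful credibility-limited assignment.

\medskip\noindent\textbf{Part (c), the ``$\Leftarrow$''-direction.}
Given $(\preceq,C,b)$, place the single veto $\F$ strictly above all worlds of $C$.
Put it into $\Inc$ if $b=\bot$ or $K=\emptyset$, and into $\Rej$ otherwise.
By (CA3), $m(A)=\min(A\cap C,\preceq)\neq\emptyset$ if $A$ meets $C$, and $m(A)=\{\F\}$ otherwise.
For $b=\bot$, the second case occurs only for $A=\emptyset$, by (CA1).
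Now delete the worlds that lie in no $m(A)$. This changes no $m(A)$ and removes no world of $K$.
The result is a faithful veto assignment compatible with $\rev$.
It satisfies (V4) and (V6), since its only veto is the greatest point.
It satisfies (V3), since $K\neq\emptyset$ and $\Inc\neq\emptyset$ imply $b=\bot$, and then $m(A)$ consists of worlds for every $A\neq\emptyset$.
By (a) and (b), the operator satisfies (ECL1)--(ECL7) and (Res).\qed

\end{document}
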